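# Scaling the Window and the Delay in Flow Control Systems with Random Service

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a window flow control system with random service carries more traffic when its window and its feedback delay grow in proportion. We prove that the throughput never decreases if the service is i.i.d. in time, or if it is provided by independent Markov-modulated On-Off servers with non-negative time correlations. In the first case, the same holds for the effective capacity. In the second, we also show that stronger correlations reduce the departures in the increasing concave order. The results apply to min-plus networks of any topology, including nested loops, when all windows and delays are scaled together. Monotonicity of the throughput can fail under negative correlations, and also for a three-state modulating chain with positive eigenvalues.

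## I. Introduction

A flow control loop with window $w$ and feedback delay $d$ limits traffic to the nominal rate $r=w/d$. When the server has a constant rate, the throughput depends on $w$ and $d$ only through this ratio [2], [3]. Shekaramiz, Liebeherr, and Burchard [1] found that random service behaves differently. They derived service bounds for an i.i.d. variable bit rate (VBR) server and for a positively correlated Markov-modulated On-Off (MMOO) server. They also proved that $d=1$ is the worst delay for a given $r$. In their numerical examples, the statistical service curves improve when $w$ and $d$ grow in proportion, but the bounds on the effective capacity do not always do so [1, Secs. IV-C and V-D].

Since these observations concern bounds, they leave a question about the system itself. *At a fixed nominal rate, does a longer loop always carry at least as much traffic as a shorter one?* If so, a throughput established on one path remains valid on every longer path with a proportional window.

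For general stationary service, one additional slot of delay can cost almost half of the throughput (Theorem 1). Nevertheless, the answer is yes for both servers evaluated in [1].

- For service that is i.i.d. in time, with any distribution, throughput and effective capacity are non-decreasing in $d$ (Theorem 2).
- For independent servers that are interrupted by stationary Poisson outages, the throughput is non-decreasing in $d$ (Theorem 4). This class contains the MMOO servers with non-negative correlations.

The second result rests on a comparison of independent interest. If the Poisson outages of one server are independent of the rest of the network, then raising their correlation at every lag reduces the departures in the increasing concave order (Theorem 3). Theorems 2–4 hold over finite time horizons and permit any arrangement of feedback loops. Theorem 5 gives counterexamples outside these classes.

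Earlier network calculus treatments of feedback provide bounds, both for random service [1], [4] and for deterministic systems [5], [6]. Closer to our question is the literature on loss systems, because a single loop is equivalent to a loss system with capacity $w$ and holding time $d$. For Poisson arrivals, Smith and Whitt [7] established economies of scale in such systems, where Erlang's formula is available. Theorem 2 is a discrete-time counterpart that covers arbitrary batch distributions, exponential moments, and networks.

Theorem 3 belongs to the line of work begun by Ross [8], who conjectured that a slowly varying environment degrades a queue. Results of this type are known, under conditions on the environment, for a queue with an infinite buffer [9], [10], for a loss system with one server [11], [12], and for two-machine production lines [14]. They can fail when there is blocking [13]. We are not aware of such a result for window flow control, or for general feedback networks.

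Our proofs borrow several tools. We average over subsystems that each omit one coordinate, as in Han's inequality [16], and combine them with Finner's inequality [15]. We use the Poisson representation of a two-state Markov chain given by Forsström, Gantert, and Steif [17], which is related to Kendall's infinitely divisible renewal sequences [18]. Interpolation between Poisson intensities is also a standard method [19]. The two properties of feedback networks that make these tools applicable are Lemmas 2 and 4.

For MMOO service, we obtain monotonicity of the effective capacity in $d$ only when its parameter $\theta$ is scaled as $1/d$. The case of fixed $\theta$ is not settled here.

Sec. II defines the model. Sec. III explains why a direct comparison fails and develops a substitute. Secs. IV and V treat service without and with time correlations, and Sec. VI concludes.

## II. Min-Plus Feedback Networks

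### A. A single loop

Time is slotted. A server with finite capacity $c_k\ge0$ in slot $k$ offers the service $S(s,t)=\sum_{k=s}^{t-1}c_k$, which is zero for $s\ge t$. Under flow control with window $w$ and integer delay $d\ge1$, the equivalent service process of [1, Sec. III] is

$$
S_{\rm win}(s,t)=\min_{n\ge0}\ \min_{s=\tau_0\le\dots\le\tau_n\le t}\Big\{\sum_{i=1}^nS(\tau_{i-1},\tau_i-d)+S(\tau_n,t)+nw\Big\}. \tag{1}
$$

We refer to this system as the *single loop*.

### B. Networks of loops

We work with the following fluid version of a timed event graph [20]. A *network* consists of finitely many servers and finitely many directed links between them. Self-loops and parallel links are allowed. Server $v$ has finite capacity $c_k^v\ge0$ in slot $k$. Link $e$ has window $w_e\ge0$ and delay $m_ed$, where $m_e\ge0$ is a fixed integer. We write $w=(w_e)$ and $c_k=(c_k^v)$. Scaling the network means varying $d$ while $w=rd$ for a fixed vector $r\ge0$.

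A *schedule* with horizon $T$ is a family of functions $x_v(t)$, defined for integers $t\le T$ and vanishing for $t\le0$, such that

$$
0\le x_v(k+1)-x_v(k)\le c_k^v\qquad(0\le k<T), \tag{2}
$$

$$
x_v(t)\le x_u(t-m_ed)+w_e\qquad(t\le T,\ e\text{ a link from }u\text{ to }v). \tag{3}
$$

The *departures* $D_v(t)$ are given by the pointwise greatest schedule. A link with $w_e=0$ forwards traffic, and a link that points upstream enforces a window. A server without incoming links acts as an external arrival process. One server with one self-loop and $m_e=1$ represents the single loop.

We associate with the network a graph on the nodes $(v,t)$, $0\le t\le T$. It has three kinds of arcs:

- *service arcs* from $(v,k)$ to $(v,k+1)$, of length $c_k^v$;
- *return arcs* from $(v,k+1)$ to $(v,k)$, of length $0$;
- *link arcs* from $(u,[t-m_ed]^+)$ to $(v,t)$, of length $w_e$, for each link $e$ from $u$ to $v$.

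**Lemma 1.** *(a) The greatest schedule exists, and $D_v(t)$ does not depend on the horizon $T\ge t$. It equals the length of a shortest path from the nodes at time $0$ to $(v,t)$.*

*(b) In the single loop, $D(t)=S_{\rm win}(0,t)=\sum_{k<t}y_k$, where $y_k=0$ for $k<0$ and*

$$
y_k=\min\{c_k,\ w-y_{k-1}-\dots-y_{k-d+1}\}. \tag{4}
$$

*Proof.* (a) The constraints (2) and (3) say that a schedule increases along each arc by at most the length of that arc. Hence every schedule is bounded by the shortest-path distance, and this distance is itself a schedule. A schedule can be restricted to a shorter horizon. It can also be extended to a longer one by keeping each $x_v$ constant. Therefore the horizon is irrelevant.

(b) Let $G(t)=\sum_{k<t}y_k$. By induction, the $y_k$ are non-negative and any $d$ consecutive ones sum to at most $w$. So $G$ is a schedule. For $t\ge1$,

$$
G(t)=\min\{G(t-1)+c_{t-1},\ G(t-d)+w\},
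$$

and a second induction shows that $G$ dominates every schedule. Thus $G=D$. Unrolling this recursion expresses $G(t)$ as one of the terms in (1), so $S_{\rm win}(0,t)\le D(t)$. Conversely, each term in (1) is the length of a path, so $D(t)\le S_{\rm win}(0,t)$ by part (a). ∎

Eq. (4) describes the traffic admitted to a loss system with capacity $w$, holding time $d$, and batch arrivals $c_k$ that may be accepted in part. The lemma also gives

$$
S_{\rm win}(s,t)=\max\Big\{\sum_{k=s}^{t-1}y_k\ :\ 0\le y_k\le c_k,\ \text{any }d\text{ consecutive slots carry at most }w\Big\}, \tag{5}
$$

where slots outside $[s,t)$ carry nothing. In particular, $S_{\rm win}(s,t)\le S_{\rm win}(s,\tau)+S_{\rm win}(\tau,t)$ for $s\le\tau\le t$.

### C. Performance measures

We observe the departures at a fixed server $z$ and write $D(t;w,d,c)=D_z(t)$, omitting arguments that are clear from the context. For random capacities, the throughput and the effective capacity [21] at $\theta>0$ are

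$$
C(w,d)=\liminf_{t\to\infty}\frac{E[D(t)]}{t},\qquad
\gamma(-\theta;w,d)=\liminf_{t\to\infty}\frac{-1}{\theta t}\log E\big[e^{-\theta D(t)}\big].
$$

Since $D$ is non-decreasing, both lower limits may be taken along $t=nd$.

## III. Towards a Comparison of Feedback Loops

### A. Obstacles to a direct comparison

We first determine how much can be said without assumptions on the service.

**Theorem 1.** *Consider the single loop with $r>0$ and $d\le d'$, and let $\kappa=d'/(d\lceil d'/d\rceil)$. For all capacities and all $t$,*

$$
D(t;rd',d',c)\ \ge\ \kappa\,D(t;rd,d,c).
$$

*There is a stationary ergodic service process with $C(rd,d)=r$ and $C(rd',d')=\kappa r$.*

*Proof.* Set $m=\lceil d'/d\rceil$. A feasible sequence in (5) for $(rd,d)$ carries at most $mrd$ in any $d'$ consecutive slots. After multiplication by $\kappa\le1$, it is feasible for $(rd',d')$.

For the second claim, let $c_k=rd$ on a uniformly chosen residue class modulo $d$, and $c_k=0$ elsewhere. With delay $d$, all capacity is used. Any $m$ successive nonzero slots fit into $(m-1)d+1\le d'$ consecutive slots. With delay $d'$, they therefore carry at most $rd'$, and the throughput is at most $rd'/(md)=\kappa r$. ∎

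Thus the longer loop wins for every service process exactly when $d$ divides $d'$. The case $d=1$ is the lower bound of [1, Theorem 1] for additive service. For $d'=d+1$, the factor is $\kappa=(d+1)/(2d)$.

Time correlations pose a second obstacle. Comparisons for queues without feedback, such as [10], use that the backlog is a supermodular function of the inputs. The departures of a loop are neither supermodular nor submodular. Take $d=2$ and $w=1$. The capacity sequences $(1,1)$ and $(0,0)$ together deliver less than $(1,0)$ and $(0,1)$. However, $(1,1,1)$ and $(0,1,0)$ together deliver more than $(1,1,0)$ and $(0,1,1)$.

### B. Splitting the round trip

Our approach is to compare a long loop with several short loops, each of which sees only some of the slots. For a non-empty set $J\subset\{0,\dots,d-1\}$, let $c^J$ be the subsequence of those $c_k$ with $k\bmod d\in J$, renumbered from zero.

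**Lemma 2.** *Let $J_1,\dots,J_N$ be non-empty subsets of $\{0,\dots,d-1\}$, with sizes $d_i$. Let $\lambda_i>0$ satisfy $\sum_{i:\,j\in J_i}\lambda_i=1$ for each $j$. Let $w^1,\dots,w^N$ be window vectors, and set $w=\sum_i\lambda_iw^i$. Then, for every network, all capacities, and all $n\ge1$,*

$$
D(nd;w,d,c)\ \ge\ \sum_{i=1}^N\lambda_i\,D(nd_i;w^i,d_i,c^{J_i}). \tag{6}
$$

*Proof.* Define a clock $h_i:\mathbb Z\to\mathbb Z$ by $h_i(0)=0$ and

$$
h_i(k+1)-h_i(k)=\begin{cases}1&\text{if }k\bmod d\in J_i,\\0&\text{otherwise.}\end{cases}
$$

Any $d$ consecutive slots contain each residue once. Hence $h_i(t-md)=h_i(t)-md_i$ for all integers $t$ and $m$.

Let $x^i$ be the greatest schedule for $(w^i,d_i,c^{J_i})$ with horizon $nd_i$, and set

$$
x_v(t)=\sum_i\lambda_i\,x_v^i(h_i(t)),\qquad t\le nd.
$$

This vanishes for $t\le0$. In slot $k\ge0$, the function $x_v^i\circ h_i$ increases by an amount in $[0,c_k^v]$ if $k\bmod d\in J_i$, and stays constant otherwise. The condition on the weights therefore gives (2). For a link $e$ from $u$ to $v$,

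$$
x_v(t)\le\sum_i\lambda_i\Big(x_u^i\big(h_i(t)-m_ed_i\big)+w_e^i\Big)=x_u(t-m_ed)+w_e,
$$

which is (3). So $x$ is a schedule, and $x_z(nd)$ is the right-hand side of (6). ∎

We use two instances. For the first, apply the lemma at delay $d+1$, with $J_j=\{0,\dots,d\}\setminus\{j\}$, weights $1/d$, and windows $rd$. This gives

$$
D\big(n(d+1);r(d+1),d+1,c\big)\ \ge\ \frac1d\sum_{j=0}^{d}D(nd;rd,d,c^{J_j}). \tag{7}
$$

For the second, partition the residues modulo $d_1+d_2$ into sets $J_1,J_2$ of sizes $d_1,d_2$, and use unit weights:

$$
D\big(n(d_1+d_2);w^1+w^2,d_1+d_2,c\big)\ \ge\ \sum_{i=1}^2D(nd_i;w^i,d_i,c^{J_i}). \tag{8}
$$

## IV. Variable Bit Rate Service

In this section the vectors $c_0,c_1,\dots$ are i.i.d. Different servers may be dependent within a slot, and no moment conditions are imposed.

### A. Monotonicity for VBR service

The terms on the right-hand side of (7) are dependent, because they share most of their slots. We handle this with Finner's inequality [15], which reads as follows. Let $Z_0,\dots,Z_{T-1}$ be independent, and let $f_i\ge0$ be an integrable function of $(Z_k)_{k\in K_i}$. If the weights $\lambda_i>0$ satisfy $\sum_{i:\,k\in K_i}\lambda_i=1$ for every $k$, then

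$$
E\Big[\prod_if_i^{\lambda_i}\Big]\le\prod_i\big(E[f_i]\big)^{\lambda_i}. \tag{9}
$$

**Theorem 2.** *Consider any network whose capacities are i.i.d. in time. For all $r\ge0$, $n\ge1$, and $\theta>0$, the quantities*

$$
\frac{E[D(nd;rd,d)]}{nd}\qquad\text{and}\qquad\frac{-1}{\theta nd}\log E\big[e^{-\theta D(nd;rd,d)}\big]
$$

*are non-decreasing in $d$. Hence so are $C(rd,d)$ and $\gamma(-\theta;rd,d)$. Moreover, $d\,C(w,d)$ and $d\,\gamma(-\theta;w,d)$ are superadditive functions of the pair $(w,d)$.*

*Proof.* Set $\Gamma_n(w,d)=-\theta^{-1}\log E[e^{-\theta D(nd;w,d)}]$. In the setting of Lemma 2, let

$$
f_i=\exp\big(-\theta D(nd_i;w^i,d_i,c^{J_i})\big).
$$

By Lemma 1, $f_i$ depends only on those $c_k$ with $k<nd$ and $k\bmod d\in J_i$. By (6), $e^{-\theta D(nd;w,d,c)}\le\prod_if_i^{\lambda_i}$. Each $c^{J_i}$ has the same distribution as $c$, so (9) yields

$$
\Gamma_n(w,d)\ge\sum_i\lambda_i\,\Gamma_n(w^i,d_i).
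$$

The instances (7) and (8) become

$$
\Gamma_n(r(d+1),d+1)\ge\frac{d+1}{d}\,\Gamma_n(rd,d),
$$

$$
\Gamma_n(w^1+w^2,d_1+d_2)\ge\Gamma_n(w^1,d_1)+\Gamma_n(w^2,d_2).
$$

Taking expectations in (7) and (8) gives the same two inequalities for $E[D(nd;w,d)]$. The remaining claims follow by dividing by $n$ and letting $n\to\infty$. ∎

### B. Consequences for VBR bounds

In [1], the solvable case $d=1$ supplies a bound for all delays. Theorem 2 allows any shorter delay to play this role.

**Corollary 1.** *Consider the single loop with i.i.d. service and $w=rd$.*

*(a) For $1\le d_0\le d$, $\theta>0$, and $s\le t$,*

$$
E\big[e^{-\theta S_{\rm win}(s,t)}\big]\le e^{-\theta(t-s)\gamma(-\theta;\,rd_0,\,d_0)}.
$$

*(b) Let $\bar F(x)=\Pr(c_0>x)$, and assume $\Pr(c_0<r)>0$. For every $d\ge2$,*

$$
C(rd,d)\ \ge\ \int_0^{2r}\frac{\bar F(x)\big(1-\bar F(2r-x)\big)}{1-\bar F(x)\bar F(2r-x)}\,dx,
$$

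*with equality for $d=2$.*

*Proof.* (a) Let $M(t)=E[e^{-\theta S_{\rm win}(0,t)}]$. Subadditivity and independence give $M(kt)\ge M(t)^k$. Hence $M(t)\le e^{-\theta t\gamma(-\theta;rd,d)}$, and Theorem 2 applies.

(b) By Theorem 2 it suffices to treat $d=2$, where $y_k=\min\{c_k,2r-y_{k-1}\}$. Fix $0<x<2r$, and set $\alpha=\Pr(c_0>x)$ and $\beta=\Pr(c_0\ge2r-x)$. Two steps of the recursion give

$$
\Pr(y_k>x)=\alpha\big(1-\beta\Pr(y_{k-2}\le x)\big).
$$

The assumption ensures that $\alpha\beta<1$, so $\Pr(y_k>x)\to\alpha(1-\beta)/(1-\alpha\beta)$. Integrating over $x$ gives the limit of $E[y_k]$, which is the throughput. ∎

For the exponential server of [1], with mean rate 1 Gbps and slots of 1 ms, take $r=500$ Mbps. The bound from $d=1$ is 393.5 Mbps. Part (b) raises it to 418.0 Mbps for every $d\ge2$.

## V. Service Processes with Outages

For correlated service, $c^J$ no longer has the distribution of $c$. We show that, for a class of On-Off processes, this change of distribution can only help.

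### A. Outage processes

We call a $\{0,1\}$-valued sequence $X_0,\dots,X_{T-1}$ an *outage process* if it can be generated as follows. Each interval $[i,j)$ with $0\le i<j\le T$ receives an independent Poisson number of outages, with finite mean $\nu_{ij}\ge0$. Then $X_k=1$ exactly when no outage covers slot $k$. An infinite sequence is an outage process if all its initial segments are. For example, outages may start according to a Poisson process and have i.i.d. durations with any distribution of finite mean.

For $k\le l$, the mean number of outages that cover both $k$ and $l$ is

$$
\Psi(k,l)=\sum_{i\le k,\ j>l}\nu_{ij}=\log\frac{E[X_kX_l]}{E[X_k]\,E[X_l]}. \tag{10}
$$

The second equality holds because $E[X_k]=e^{-\Psi(k,k)}$ and $E[X_kX_l]=e^{-\Psi(k,k)-\Psi(l,l)+\Psi(k,l)}$. For a stationary outage process, $\Psi(k,l)=\psi(l-k)$, and the sum in (10) shows that $\psi$ is non-increasing.

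An MMOO server has $c_k=PX_k$, where $P>0$ and $X$ is a stationary Markov chain on $\{0,1\}$ with transition probabilities $p_{ij}$ and $p_{01}>0$. We write

$$
p=\frac{p_{01}}{p_{01}+p_{10}},\qquad\mu=1-p_{01}-p_{10},
$$

so that $\Pr(X_n=1\mid X_0=1)=p+(1-p)\mu^n$. The assumption made in [1] is $\mu>0$. The next lemma is [17, Theorem 3.1] with the two states interchanged. We include a proof for completeness.

**Lemma 3.** *If $0\le\mu<1$, the chain $X$ is a stationary outage process with*

$$
\psi(n)=\log\Big(1+\frac{1-p}{p}\,\mu^n\Big),\qquad\text{where }0^0=1. \tag{11}
$$

*Proof.* The sequence (11) is convex and decays geometrically. Hence the numbers $\nu_m=\psi(m-1)-2\psi(m)+\psi(m+1)$ are non-negative, and $\sum_{m\ge1}[m-n]^+\nu_m=\psi(n)$.

Give each interval of $m$ slots in $\mathbb Z$ a Poisson number of outages with mean $\nu_m$, and fix $k_1<\dots<k_n$. An outage covers $k_i$ and none of the earlier points exactly when it covers $k_i$ but not $k_{i-1}$. The mean number of such outages is $\psi(0)-\psi(k_i-k_{i-1})$. All $n$ slots are therefore uncovered with probability

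$$
e^{-\psi(0)}\prod_{i=2}^ne^{\psi(k_i-k_{i-1})-\psi(0)}=p\prod_{i=2}^n\big(p+(1-p)\mu^{k_i-k_{i-1}}\big).
$$

These probabilities agree with those of the Markov chain, and they determine the distribution by inclusion–exclusion. Intersecting the outages with $[0,T)$ gives the required form. ∎

### B. The effect of time correlations

We saw that the departures respond to changes in separate slots with no fixed pattern. Their response to an outage on one interval is much simpler.

Fix a network, its capacities, a horizon $T$, and a server $v$. Let $D=D_z(T)$. Let $D^{[i,j)}$ be the value of $D$ after the capacities of $v$ in the slots $[i,j)$ are set to zero.

**Lemma 4.** *For every non-decreasing concave function $\phi:[0,\infty)\to\mathbb R$, there are numbers $q(k,l)\ge0$ such that*

$$
\phi(D)-\phi\big(D^{[i,j)}\big)=\sum_{i\le k\le l<j}q(k,l)\qquad\text{for all }0\le i<j\le T. \tag{12}
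$$

*Proof.* In the graph of Lemma 1, let $L(i)$ be the distance from time $0$ to $(v,i)$. Let $R(j)$ be the distance from $(v,j)$ to $(z,T)$. Because of the return arcs, $L$ is non-decreasing, $R$ is non-increasing, and

$$
L(i)+R(j)\ge D\qquad\text{for }j\le i. \tag{13}
$$

We claim that

$$
D^{[i,j)}=\min\{D,\ L(i)+R(j)\}\qquad\text{for }i<j. \tag{14}
$$

The outage does not lengthen any arc, and it connects $(v,i)$ to $(v,j)$ at no cost. This proves "$\le$". For the converse, take a shortest path in the modified graph. If it uses no modified arc, its length is at least $D$. Otherwise, let its first and last modified arcs belong to slots $k$ and $l$, both in $[i,j)$. Its length is then at least $L(k)+R(l+1)\ge L(i)+R(j)$. This proves (14).

Replacing $R$ by $\min\{R,D\}$ preserves its monotonicity, as well as (13) and (14). We may thus assume that $R$ is finite. The function $\chi(y)=\phi(D)-\phi(\min\{D,y\})$ is convex and vanishes for $y\ge D$. For $0\le i,j\le T$, set

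$$
\Delta(i,j)=\chi\big(L(i)+R(j)\big).
$$

By (14), this is the left-hand side of (12) when $i<j$. By (13), it is zero when $j\le i$. For $0\le k\le l<T$, define

$$
q(k,l)=\Delta(k,l+1)+\Delta(k+1,l)-\Delta(k,l)-\Delta(k+1,l+1).
$$

Of the four arguments of $\chi$ in this expression, the first is the smallest and the second is the largest. Their sum equals the sum of the other two. Convexity therefore gives $q(k,l)\ge0$.

Summing over $l=k,\dots,j-1$ yields $\Delta(k,j)-\Delta(k+1,j)$, since $\Delta(k,k)=\Delta(k+1,k)=0$. Summing this over $k=i,\dots,j-1$ yields $\Delta(i,j)$. ∎

In words, the damage done by an additional outage is a sum of non-negative charges, one for each pair of slots that it covers. This is why pair correlations suffice to order outage processes.

**Theorem 3.** *Let $X$ and $X'$ be outage processes with*

$$
\Psi(k,l)\le\Psi'(k,l)\qquad\text{for all }0\le k\le l<T. \tag{15}
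$$

*In any network, fix a server $v$, numbers $\xi_k\ge0$, and the capacities of all other servers. Let $D$ and $D'$ be the departures when $c_k^v=X_k\xi_k$ and $c_k^v=X_k'\xi_k$, respectively. Then*

$$
E\big[\phi(D(T))\big]\ \ge\ E\big[\phi(D'(T))\big]
$$

*for every non-decreasing concave $\phi:[0,\infty)\to\mathbb R$. The same holds if the $\xi_k$ and the other capacities are random and jointly independent of $X$ and of $X'$.*

*Proof.* Let $\nu$ and $\nu'$ be the intensities of $X$ and $X'$. For $0\le s\le1$, let $E_s$ denote expectation under the intensities $(1-s)\nu+s\nu'$, and set $g(s)=E_s[\phi(D)]$.

The departures depend only on which of the finitely many intervals receive an outage, so $g$ is differentiable. For a Poisson variable $N$ with mean $a$ and a bounded function $f$, we have $\frac{\partial}{\partial a}E[f(N)]=E[f(N+1)-f(N)]$. Applying this to each interval, and then using (12) and (10), we obtain

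$$
\begin{aligned}
g'(s)&=-\sum_{i<j}(\nu'_{ij}-\nu_{ij})\,E_s\big[\phi(D)-\phi(D^{[i,j)})\big]\\
&=-\sum_{k\le l}E_s[q(k,l)]\sum_{i\le k,\ j>l}(\nu'_{ij}-\nu_{ij})\\
&=-\sum_{k\le l}E_s[q(k,l)]\,\big(\Psi'(k,l)-\Psi(k,l)\big)\ \le\ 0.
\end{aligned}
$$

Thus $g(0)\ge g(1)$. The last claim follows by conditioning. ∎

*Remark.* When $X$ and $X'$ have the same one-slot marginals, condition (15) is also necessary. Take the single loop with $w=1$ and $d=T$, and let $\xi$ equal one in slots $k<l$ and zero elsewhere. Then $E[D(T)]=E[X_k]+E[X_l]-E[X_kX_l]$.

**Corollary 2.** *In any network, let one server be an MMOO server with fixed $P$ and $p$, independent of the other servers. Let $\mu$ increase within $[0,1)$.*

*(a) The throughput is non-increasing, and so is the effective capacity at every $\theta>0$.*

*(b) If another server represents external arrivals $A$, and $f\ge0$ is non-decreasing and convex on $\mathbb R$, then $E[f(A(0,t)-D(t))]$ is non-decreasing for every $t$.*

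*Proof.* The expression (11) is non-decreasing in $\mu$. For (a), apply Theorem 3 with $\phi(y)=y$ and $\phi(y)=-e^{-\theta y}$. For (b), condition on the other servers and take $\phi(y)=-f(A(0,t)-y)$. ∎

Part (b) covers the moments and the moment-generating function of the backlog. By (4), part (a) gives a Ross-type monotonicity for the discrete-time loss system with On-Off input, constant holding times, and any number of servers.

### C. Monotonicity for servers with outages

We can now return to the question of scale.

**Theorem 4.** *Consider any network with capacities $c_k^v=X_k^v\xi_k^v$. Assume that the $X^v$ are independent stationary outage processes, and that the non-negative vectors $\xi_k=(\xi_k^v)$ are i.i.d. and independent of them. Then, for all $r\ge0$, $n\ge1$, and non-decreasing concave $\phi$,*

$$
E\Big[\phi\Big(\frac{D(nd;rd,d)}{d}\Big)\Big]\quad\text{is non-decreasing in }d.
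$$

*In particular, $C(rd,d)$ is non-decreasing in $d$, and so is $\gamma(-\vartheta/d;rd,d)$ for every $\vartheta>0$. Moreover, $d\,C(w,d)$ is superadditive in $(w,d)$. These conclusions apply to independent MMOO servers with $p_{01}+p_{10}\le1$.*

*Proof.* Let $\tau_0<\tau_1<\dots$ be the slots retained in a subsequence $c^J$. An interval of the original slots induces an interval, possibly empty, of the retained slots. Since sums of independent Poisson variables are Poisson, $(X^v_{\tau_k})_k$ is again an outage process. Its function (10) is

$$
\psi^v(\tau_l-\tau_k)\le\psi^v(l-k),
$$

because $\tau_l-\tau_k\ge l-k$. The sequence $(\xi_{\tau_k})$ has the same distribution as $(\xi_k)$. Applying Theorem 3 to one server at a time shows that

$$
E\big[\phi(D(t;w,d,c^J))\big]\ \ge\ E\big[\phi(D(t;w,d,c))\big] \tag{16}
$$

for all $t,w,d$ and all non-decreasing concave $\phi$.

Now divide (7) by $d+1$. Using the monotonicity and concavity of $\phi$, and then (16), we get

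$$
\begin{aligned}
E\Big[\phi\Big(\frac{D(n(d+1);r(d+1),d+1,c)}{d+1}\Big)\Big]
&\ge\frac1{d+1}\sum_{j=0}^dE\Big[\phi\Big(\frac{D(nd;rd,d,c^{J_j})}{d}\Big)\Big]\\
&\ge E\Big[\phi\Big(\frac{D(nd;rd,d,c)}{d}\Big)\Big].
\end{aligned}
$$

The choices $\phi(y)=y$ and $\phi(y)=-e^{-\vartheta y}$ give the claims on $C$ and $\gamma$ as $n\to\infty$. Superadditivity follows from (8) and (16) with $\phi(y)=y$. The MMOO case follows from Lemma 3. ∎

### D. Limits of the comparisons

The next theorem shows that three natural extensions are false, already for the single loop. As in [1, Sec. V-A], a *Markov-modulated* server draws its capacities independently, from distributions selected by a stationary Markov chain.

**Theorem 5.** *Consider the single loop.*

*(a) For every $\mu\in[-1,0)$, there are an MMOO server with this $\mu$ and a rate $r$ such that $C(3r,3)<C(2r,2)$.*

*(b) There are a server, modulated by a reversible three-state chain with positive eigenvalues, and a rate $r$ such that $C(4r,4)<C(3r,3)$.*

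*(c) There is a two-state Markov-modulated server with $\mu>0$ whose throughput at $w=d=2$ exceeds that of the i.i.d. server with the same one-slot distribution.*

*Proof.* (a) Take $p_{11}=0$, $p_{01}=|\mu|$, and $r=P/2$. No two ON slots are adjacent, so $C(2r,2)=pP$ by (5). With $d=3$, a block of three slots with the pattern ON, OFF, ON leaves at least $P/2$ unused. This pattern has probability $p|\mu|$. Dividing time into disjoint blocks gives $C(3r,3)\le pP(1-|\mu|/6)$.

(b) Take $r=2$ and the transition matrix

$$
Q=\frac18\begin{pmatrix}7&1&0\\1&6&1\\0&1&7\end{pmatrix}.
$$

Its stationary distribution is uniform, and its eigenvalues are $1$, $7/8$, and $5/8$. In state 1, the capacity is 3 with probability $\epsilon^2$. In state 3, it is 6 with probability $\epsilon^3$. In all other cases it is zero.

Group the nonzero slots into clusters by joining those at distance at most 3. For $d\in\{3,4\}$, the maximization in (5) splits over the clusters. There are three kinds.

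- A cluster with one slot, or with two slots of capacity 3, uses all of its capacity.
- A cluster with the two capacities 3 and 6 at distance $k$ leaves $9-2d$ unused if $k<d$, and nothing otherwise.
- Every other cluster contains at least three slots, or two slots of capacity 6. A given slot belongs to such a cluster with probability $O(\epsilon^6)$, and it leaves at most 6 unused.

Two given slots at distance $k\le3$ form a cluster of the second kind with probability $\frac23(Q^k)_{13}\,\epsilon^5+O(\epsilon^7)$. Hence, for $d\in\{3,4\}$,

$$
C(2d,d)=E[c_0]-\frac23(9-2d)\,\epsilon^5\sum_{k=1}^{d-1}(Q^k)_{13}+O(\epsilon^6).
$$

The entries $(Q^k)_{13}$ for $k=1,2,3$ are $0$, $2/128$, and $5/128$. It follows that

$$
C(6,3)-C(8,4)=\frac{\epsilon^5}{192}+O(\epsilon^6),
$$

which is positive for small $\epsilon$.

(c) Let $p_{01}=p_{10}=\eta$. In state 0 the capacity is 1. In state 1 it is 0 or 2 with equal probability.

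For $\eta=1/2$, the service is i.i.d. The recursion (4) is then a Markov chain on $\{0,1,2\}$ with stationary distribution $(4,8,1)/13$, so the throughput is $10/13$. The same calculation gives throughput $1$ for a server that stays in state 0, and $2/3$ for one that stays in state 1.

For general $\eta$, restart (4) at the beginning of each sojourn of the modulating chain, and send nothing in the last slot of the sojourn. The result is feasible in (5). By subadditivity, a restarted loop delivers on average at least its long-term throughput per slot. The omitted slot costs at most 2 per sojourn. Hence $C(2,2)\ge5/6-2\eta$, which exceeds $10/13$ for $\eta=1/40$. ∎

By part (a) and Theorem 4, the values of $\mu$ for which every MMOO server has monotone throughput are exactly the non-negative ones. Apart from the i.i.d. endpoint, this is the range assumed in [1]. Part (c) is an effect of feedback. Without feedback, positive correlation of a two-state modulating chain can only lower the effective capacity [1, Lemma 7].

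### E. Numerical illustration

Both monotonicity properties are visible in a case with a closed form. Consider the single loop with an MMOO server and $0<w\le P$. By (4), the server sends the entire window in one ON slot. It sends again in the first ON slot that is at least $d$ slots later. The mean time between transmissions is $d+(1-p)(1-\mu^d)/p_{01}$. Since $p_{01}=p(1-\mu)$,

$$
C(rd,d)=r\Big(1+\frac{1-p}{p}\cdot\frac{1+\mu+\dots+\mu^{d-1}}{d}\Big)^{-1}.
$$

The example of [1] has $P=1.125$ Mb, $p=8/9$, $\mu=0.1$, and slots of 1 ms. For $r=100$ Mbps, the formula applies up to $d=11$. The table lists the throughput in Mbps for this server and for a more strongly correlated one.

| | $d=1$ | $d=2$ | $d=3$ | $d=5$ | $d=10$ |
|---|---|---|---|---|---|
| $\mu=0.1$ | 88.9 | 93.6 | 95.6 | 97.3 | 98.6 |
| $\mu=0.9$ | 88.9 | 89.4 | 89.9 | 90.7 | 92.5 |

Theorem 4 and Corollary 2 show that the ordering along the rows and the columns persists for $w>P$, where the formula no longer holds.

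## VI. Conclusions

We have shown that scaling up all windows and delays of a feedback network cannot reduce its throughput, provided that the service is i.i.d. in time or is interrupted by independent stationary Poisson outages. A long loop can imitate an average of shorter loops that each skip some slots. Skipping slots weakens the correlations of an outage process, and weaker correlations improve the departures, whatever the topology. The counterexamples show that positive correlations alone do not guarantee monotonicity.

Two questions remain open. The first is whether the effective capacity of the MMOO loop is monotone in $d$ at a fixed $\theta$, as it is for VBR service. The second is whether the throughput of the single loop is monotone in $d$ for every two-state Markov-modulated server with $\mu\ge0$, when both states offer random service. By Theorem 5(c), a proof of the latter could not rely on the principle that correlations are harmful.
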